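# THE LEAST VARIANCE OF A GENERALIZED STEIN'S LEMMA FOR SKEW-NORMAL AND OTHER $s$-CONCAVE PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A generalized Stein's Lemma supplies a transformation of the predictor whose covariance with any function of the response lies in the central subspace. A known predictor density admits many such transformations. We ask how small the total variance can be among those that are unbiased in linear regression. For every log-concave density, in every dimension, the minimum lies between $J^2/4$ and $3J^2$, where $J$ is the total variation of the density, and both constants are sharp. For smooth densities the minimum is thus governed by the first absolute moment of the score, not by the Fisher information. Sharp constants are also obtained for $s$-concave densities on $\mathbb R^p$ with $s>-1/(p+2)$, which include skew-$t$ densities with more than two degrees of freedom. Over standardized skew-normal distributions with $q\le p$ skewing variables, the worst-case minimum exceeds its elliptical value $p$ by an amount of exact order $q\sqrt p+q^2$, whereas the variance of the existing transformation is unbounded. The upper bounds extend to mixtures.

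*Key words and phrases:* Average derivative, central subspace, log-concavity, Makai inequality, skew-elliptical distributions, Stein's Lemma.

## 1. Introduction

Let $Y$ be a response and let $X\in\mathbb R^p$, $p\ge2$, be a predictor with density $f$ and finite second moments. Sufficient dimension reduction looks for a matrix $B$ with

$$Y\perp\!\!\!\perp X\mid B^\tau X.\tag{1.1}$$

The smallest such span$(B)$ is the central subspace. If $X$ is elliptical, then $\Sigma^{-1}E[m(Y)(X-\mu)]$ lies in span$(B)$ for every bounded $m$. Guan, Xie and Zhu (2017) showed that for skew-elliptical $X$ this remains true once $\Sigma^{-1}(X-\mu)$ is corrected by a weighted derivative of the skewing factor. Their method StI averages the corrected vector against indicator functions of $Y$. Chen et al. (2018) developed a second-order counterpart.

The correction removes the bias, but its variance diverges as the skewing factor becomes steep. It is also only one of infinitely many valid corrections. We therefore ask what the best generalized Stein's Lemma achieves, and how much of the cost of skewness is unavoidable.

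The closest statistical work concerns weighted average derivatives (Powell, Stock and Stoker (1989)). Newey and Stoker (1993) found the optimal weight for elliptical regressors, and in other cases discussed combining several weights. Hines, Diaz-Ordaz and Vansteelandt (2023) found the optimal weight for a single partial derivative under a general design, and our criterion is the vector version of theirs for homoscedastic noise. Their weight changes from one coordinate to another, so the resulting vector need not lie in span$(B)$. Score-based methods such as that of Yang, Balasubramanian and Liu (2017) use a constant weight and assume bounds on moments of the score. To our knowledge, the least variance attainable with a common weight has not been determined for skewed multivariate designs.

We determine it for log-concave densities within sharp, dimension-free constants, and for $s$-concave densities with $s>-1/(p+2)$ within sharp explicit constants (Theorem 1). For skew-normal predictors we then find the worst case over all parameters. Skewness is asymptotically free when the number $q$ of skewing variables is $o(\sqrt p)$, and in the worst case only then (Theorem 2).

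Theorem 1 is also a geometric inequality, and two of its boundary cases are known. Its one-dimensional log-concave version is $1/12\le \mathrm{Var}(X)\sup f^2\le1$; see Fradelizi (1999). For the uniform distribution on a convex body $K$, with torsional rigidity $T(K)$, it becomes

$$\frac13\le\frac{T(K)\,\mathrm{Per}(K)^2}{|K|^3}\le\frac{2p^2}{(p+1)(p+2)}.\tag{1.2}$$

In the plane, the left side is due to Pólya (1960) and the right side to Makai (1962). In higher dimensions the left side was proved by Della Pietra and Gavitone (2014). The right side was conjectured by Briani, Buttazzo and Prinari (2021) and recently proved by Amato, Gavitone and Sannipoli (2026); see also Pisante and Prinari (2026). We borrow Pólya's trial functions and Makai's distance inequality. The new step is a decomposition over level sets that passes from convex bodies to densities and still yields the sharp constant.

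Section 2 describes the distributions, Section 3 states the main results, and Section 4 works out an example. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Skew-elliptical and $s$-concave Distributions

**Definition 1** (Skew-elliptical distribution)**.** Let $(X^*,X_0)\in\mathbb R^{p+q}$ have an elliptical density. The law of $X^*$, given that all coordinates of $X_0$ are positive, is skew-elliptical with $q$ skewing variables. Its density is

$$f(x)\propto g\{Q(x)\}\Psi(x),\qquad Q(x)=(x-\mu)^\tau\Sigma^{-1}(x-\mu),$$

where $\Psi(x)=P(X_0>0\mid X^*=x)$. If $(X^*,X_0)$ is normal, then $\Psi(x)=\Phi_q(C^\tau x+\nu;\Lambda)$ is a normal distribution function evaluated at an affine function of $x$. We denote this family by $SN_{p,q}$. It is closed under invertible affine maps.

**Definition 2** ($s$-concavity)**.** For $s\in\mathbb R$, a function $f$ is $s$-concave if it is positive on an open convex set $\Omega$, vanishes elsewhere, and $(f^s-1)/s$ is concave on $\Omega$. All formulas are read as limits at $s=0$, which is log-concavity. A density is quasi-concave if all the sets $K_t=\{f>t\}$ are convex. We take these sets to be open.

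We use two standard facts (Borell (1975); Brascamp and Lieb (1976)). Integrating $b$ variables out of an $s$-concave function, $s>-1/b$, gives an $s/(1+bs)$-concave function. An $s$-concave density on $\mathbb R^p$ with $s>-1/(p+2)$ is bounded and has finite second moments.

The first fact gives the following cases; compare Azzalini and Regoli (2012).

(1) Skew-normal densities are log-concave.

(2) Skew-$t$ densities with $\gamma$ degrees of freedom are $s$-concave with $s=-1/(p+\gamma)$.

(3) If $(X^*,X_0)$ is Pearson type II with exponent $N>0$, then $f$ is $s$-concave with $s=1/(N+q)$.

The total variation of $f$ is

$$J=J(f)=\int_0^\infty\mathrm{Per}(K_t)\,dt .$$

If $f$ is locally Lipschitz on $\mathbb R^p$, the coarea formula gives $J=E|\nabla\log f(X)|$.

## 3. The Optimal Stein's Lemma

### 3.1. Stein vectors

**Definition 3** (Stein vector)**.** A map $v:\mathbb R^p\to\mathbb R^p$ with $E|v(X)|^2<\infty$ is a Stein vector if

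(i) $E[h(B^\tau X)v(X)]\in\mathrm{span}(B)$ for every matrix $B$ and every bounded Borel $h$;

(ii) $E[v(X)X^\tau]=I_p$.

Its risk is $E|v(X)|^2$. The infimum of the risks is denoted by $\mathcal V(f)$.

Condition (i) says that $E[m(Y)v(X)]\in\mathrm{span}(B)$ in every regression (1.1), and it implies $Ev(X)=0$. Condition (ii) fixes the scale: $E[Yv(X)]$ is the slope when the regression is linear.

To interpret the risk, let $\hat b=n^{-1}\sum_i m(Y_i)v(X_i)$ be computed from a random sample. The supremum of $nE|\hat b-E\hat b|^2$ over all regressions and all $|m|\le1$ is $E|v(X)|^2$, and it is attained when $m(Y)$ is an independent random sign. Other quadratic losses reduce to this one, since replacing $X$ by $AX$ replaces $v(X)$ by $(A^\tau)^{-1}v(X)$.

For $u$ in the Sobolev space $W^{1,1}(\mathbb R^p)$, put $\mathcal E(u)=\int|\nabla u|^2/f$, where $0/0=0$ and $a/0=\infty$ for $a>0$.

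**Proposition 1.** *A square-integrable $v$ is a Stein vector if and only if $fv=-\nabla u$ for some $u\in W^{1,1}(\mathbb R^p)$ with $\int u=1$. Hence*

$$\mathcal V(f)=\inf\Big\{\mathcal E(u)\Big/\Big(\int u\Big)^2:\ u\in W^{1,1},\ \int u\ne0\Big\}.\tag{3.1}$$

We call $u$ the potential of $v$. When $u=wf$, integration by parts gives the weighted average derivative identity $E[H(X)v(X)]=E[w(X)\nabla H(X)]$ for Lipschitz $H$.

Formula (3.11) of Guan, Xie and Zhu (2017) corresponds to $u\propto G(Q)\Psi$, where $G(z)=\frac12\int_z^\infty g$. Its Stein vector is

$$v_0(x)\propto\Sigma^{-1}(x-\mu)-\frac{G\{Q(x)\}}{g\{Q(x)\}}\nabla\log\Psi(x).$$

For skew-normal distributions $v_0=-\nabla\log f$, and its risk is the trace of the Fisher information for location.

**Proposition 2.** (a) *If $\mathcal V(f)<\infty$, a unique Stein vector $v_*$ has least risk. Its potential is nonnegative, and $\mathrm{div}\,v_*=\mathcal V(f)$ weakly on any open set where $f$ is continuous and positive.*

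(b) *If $\mathrm{Cov}(X)=I_p$, then $\mathcal V(f)\ge p$, with equality if and only if $X-EX$ is spherical.*

The equality case restates the characterization of Eaton (1986). Since $(\log\Phi)''$ is not constant, part (a) shows that $v_0$ is not optimal for any $SN_{p,1}$ distribution with $C\ne0$.

### 3.2. The least risk

**Theorem 1.** (a) *If $f$ is quasi-concave, then $\mathcal V(f)\le3J^2$.*

(b) *If $f$ is $s$-concave with $s>-1/(p+2)$, then $J<\infty$ and*

$$\mathcal V(f)\ge c_{p,s}J^2,\qquad c_{p,s}=\frac{(1+2s)(1+\kappa)(1+2\kappa)}{4(1+s)},\qquad\kappa=\frac{s}{1+ps}.$$

(c) *For each $p\ge2$ and $s>-1/(p+2)$, neither constant can be improved over the $s$-concave densities.*

In particular, every skew-normal distribution satisfies

$$\tfrac14\{E|v_0(X)|\}^2\le E|v_*(X)|^2\le3\{E|v_0(X)|\}^2 .$$

Up to these constants, optimizing Stein's Lemma replaces the mean square of $|v_0(X)|$ by the square of its mean.

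**Remark 1.** For the skew-$t$ distribution with $\gamma>2$,

$$c_{p,s}=\frac{(\gamma-1)(\gamma-2)(\gamma+p-2)}{4\gamma^2(\gamma+p-1)},$$

which stays away from zero as $p$ grows. The uniform density on $K$ is $s$-concave for every $s$, and has $\mathcal V=|K|/T(K)$ and $J=\mathrm{Per}(K)/|K|$. Letting $s\to\infty$ gives (1.2).

**Remark 2.** The lower bound is not confined to sample averages. Let $b(P)$ be a functional that lies in span$(B)$ under (1.1) and equals the slope in linear models. Let $e\sim N(0,1)$ be independent of $X$. Suppose that $b$ has a square-integrable influence function $\iota$ at $Y=e$, in the sense that its derivative at $\epsilon=0$ along $Y=\epsilon H(X)+e$ is $E[\iota(X,e)\,e\,H(X)]$ for all bounded or linear $H$. Then $v(x)=E[\iota(x,e)e]$ satisfies (i) and (ii). By the Cauchy–Schwarz inequality, $E|\iota|^2\ge\mathcal V(f)$.

### 3.3. The price of skewness

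Let $\mathcal V_{p,q}$ be the supremum of $\mathcal V(f)$ over all $f\in SN_{p,q}$ with covariance matrix $I_p$.

**Theorem 2.** *There is a universal constant $c>0$ such that, for $p\ge2$ and $1\le q\le p$,*

$$c\,(q\sqrt p+q^2)\le\mathcal V_{p,q}-p\le48\,q\sqrt p+1024\,q^2 .$$

*In particular, $\mathcal V_{p,q}/p\to1$ as $p\to\infty$ if and only if $q=o(\sqrt p)$. The supremum of the risk of $v_0$ over the same class is infinite.*

**Corollary 1** (Mixtures)**.** *Let $f=\sum_j\pi_jf_j$ be a finite mixture with $\pi_j>0$ and $\mathcal V(f_j)<\infty$. Then*

$$\frac1{\mathcal V(f)}\ge\sum_j\frac{\pi_j}{\mathcal V(f_j)}.$$

*If $f_j\in SN_{p,q}$ has covariance matrix $\Gamma_j$, then $\mathcal V(f)\le\mathcal V_{p,q}\big/\sum_j\pi_j\lambda_{\min}(\Gamma_j)$.*

The last bound does not involve the number of components or their locations, and the scatter matrices need not be proportional.

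### 3.4. Estimation and implementation

The upper bounds are constructive. Let $d_t(x)$ be the distance from $x$ to the complement of $K_t$. When $J<\infty$, the bound in Theorem 1(a) is met by the potential

$$u(x)\propto\int_0^{f(x)}\big[1-\{1-Jd_t(x)\}_+^2\big]\,dt .\tag{3.2}$$

For a mixture, Stein vectors $v_j$ of the components combine into

$$v=\sum_ja_jf_jv_j/f,\qquad a_j\propto\pi_j\Big/\int|v_j|^2f_j,\qquad\sum_ja_j=1.\tag{3.3}$$

Any of these vectors can replace $v_0$ in StI. For each $y$, the average $n^{-1}\sum_iI(Y_i\le y)v(X_i)$ is unbiased for a vector in span$(B)$, with mean squared error at most $E|v(X)|^2/n$.

## 4. An Example

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $f_\alpha\in SN_{p,q}$ have independent coordinates, the first $q$ with density $2\varphi(x)\Phi(\alpha x)$ and distribution function $F_\alpha$, and the rest standard normal. We write $\asymp$ for equality up to universal factors.

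**Proposition 3.** *Let $\alpha\ge1$ and $1\le q\le p$.*

(a) *The risk of $v_0$ is $\asymp p+q\alpha$.*

(b) *$\mathcal V(f_\alpha)\asymp p+q\min(\alpha,q)$.*

(c) *With $\delta=1/(2q+\sqrt p)$, the potential*

$$u(x)\propto f_\alpha(x)\prod_{i\le q}\min\{1,F_\alpha(x_i)/\delta\}$$

*gives risk at most $p+8q\sqrt p+13q^2$, whatever the value of $\alpha$.*

Thus $v_0$ has the optimal order when $\alpha\le q$, and is worse by an unbounded factor as $\alpha\to\infty$. Tapering the weight on the lowest fraction $\delta$ of each skewed coordinate removes the divergence. No choice of weight removes the term $q^2$: for $q=p\le\alpha$, every Stein vector has risk of order at least $p^2$, although the covariance matrix lies between $I_p/3$ and $I_p$.

## 5. Concluding Remarks

We have treated the predictor density as known, and have not analysed the effect of estimating its parameters. The risk measures variance at unit sensitivity to linear links. For a nonlinear link the signal $E[w(X)\nabla H(X)]$ also depends on the weight, so $v_*$ need not be best for a particular regression. The lower bounds cover methods with an influence function at independence, as in Remark 2; they are not minimax bounds over all estimators of the central subspace. Finally, the constants in Theorem 2, unlike those in Theorem 1, have not been optimized.

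## Appendix: Proofs of Theorems and Propositions

**Proof of Proposition 1.** Put $F=fv$. By the Cauchy–Schwarz inequality, $(1+|x|)F$ is integrable, so $\hat F(t)=\int e^{it^\tau x}F(x)dx$ is continuously differentiable with bounded derivative.

Assume (i). Then $\hat F(0)=0$, and taking $B=t$ gives $\hat F(t)=a(t)t$, where $a$ is bounded and is continuously differentiable off the origin. Let $\zeta(x)=x^\tau F(x)$ and $u(x)=\int_1^\infty\zeta(rx)\,dr/r$. Then $\|u\|_1\le\|\zeta\|_1/p$. Since $\hat\zeta=-i\,\mathrm{div}\hat F=-i(pa+t^\tau\nabla a)$,

$$\hat u(t)=\int_0^1z^{p-1}\hat\zeta(zt)\,dz=-i\int_0^1\frac{d}{dz}\{z^pa(zt)\}\,dz=-ia(t).$$

Hence $\widehat{\nabla u}=-it\hat u=-\hat F$, that is, $F=-\nabla u$.

Conversely, let $F=-\nabla u$ with $u\in W^{1,1}$, and let $B^\tau e=0$. Then $\int h(B^\tau x)\{u(x+\epsilon e)-u(x)\}dx=0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives (i). Finally, integration by parts gives $\int Fx^\tau=(\int u)I_p$. $\square$

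**Proof of Proposition 2.** (a) The Stein vectors form a closed affine subset of $L^2(f)$, so exactly one has least norm. Let $u$ be its potential. Since $\mathcal E(|u|)=\mathcal E(u)$, (3.1) forces $\int|u|=1$, so $u\ge0$. Perturbing $u$ in (3.1) by a test function $\chi$ supported in the open set gives $-\int v_*^\tau\nabla\chi=\mathcal V(f)\int\chi$.

(b) Take $EX=0$. By (ii), $E|v(X)|^2=p+E|v(X)-X|^2$. Equality therefore means that $v(x)=x$ satisfies (i). In that case the gradient of the characteristic function is everywhere radial, so $X$ is spherical. The converse follows by reflection in span$(B)$. $\square$

For quasi-concave $f$, each $K_t$ with $t>0$ has finite volume and is therefore bounded. Let $(X,L)$ be uniform on $\{(x,t):0<t<f(x)\}$. Define

$$D=d_L(X),\qquad S(r)=P(D>r).$$

**Lemma A.1.** *The variable $D$ has a density $\rho\le J$ with $\rho(0+)=J$. If $J<\infty$, then $S(r)\ge(1-Jr)_+$. If also $\eta$ is bounded, Lipschitz and piecewise smooth with $\eta(0)=0$, then $u=\int_0^\infty\eta(d_t)\,dt$ belongs to $W^{1,1}$, and*

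$$\frac uf(X)=E[\eta(D)\mid X],\qquad\int u=\int_0^\infty\eta'S,\qquad\mathcal E(u)\le J\int_0^\infty\eta'^2 .$$

**Proof.** We have $|\nabla d_t|=1$ almost everywhere in $K_t$, so the coarea formula gives $\rho(r)=\int_0^\infty\mathrm{Per}\{d_t>r\}\,dt$. The sets $\{d_t>r\}$ are convex and increase to $K_t$ as $r\downarrow0$. Perimeter is monotone and continuous on convex bodies, so $\rho(r)\uparrow J$.

The two identities follow from Fubini's theorem, as does $\nabla u=\int_0^f\eta'(d_t)\nabla d_t\,dt$. By the Cauchy–Schwarz inequality, $\mathcal E(u)\le E\eta'(D)^2\le J\int\eta'^2$. $\square$

**Lemma A.2.** *If $f$ is $s$-concave with $s>-1/(p+2)$, then $J<\infty$ and*

$$ED^2\le\frac{2}{(1+\kappa)(1+2\kappa)J^2}.$$

**Proof.** We have $S(r)=\int\min_{|y|\le1}f(x+ry)\,dx$. The integrand is a minimum of $s$-concave functions of $(x,r)$, and so is $s$-concave. Hence $S$ is $\kappa$-concave, and $\kappa>-1/2$.

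The concave function $(S^\kappa-1)/\kappa$ vanishes at $0$ and has right derivative $-J$ there. This derivative is at least the slope of any chord from $0$, so $J<\infty$. The tangent line gives $S(r)\le(1-\kappa Jr)_+^{1/\kappa}$. Now use $ED^2=\int2rS(r)\,dr$ and

$$\int_0^\infty z(1-\kappa z)_+^{1/\kappa}dz=\frac1{(1+\kappa)(1+2\kappa)}.\qquad\square\tag{A.1}$$

**Lemma A.3** (Makai (1962); Prinari and Zagati (2023, Theorem 1.1))**.** *If $K\subset\mathbb R^p$ is bounded, open and convex, and $\chi\in H_0^1(K)$, then*

$$\Big(\int_K\chi\Big)^2\le\int_K\mathrm{dist}(x,K^c)^2dx\int_K|\nabla\chi|^2 .$$

The next lemma is the main step.

**Lemma A.4.** *Let $f$ be $s$-concave with $s>-1/(p+2)$, and put $a=2(1+s)/(1+2s)$. Every $u\in W^{1,1}$ satisfies*

$$\Big(\int u\Big)^2\le a\,ED^2\,\mathcal E(u).$$

**Proof.** *Step 1.* Suppose that $u$ is Lipschitz with compact support in $\Omega$. On $\Omega$ the density is positive and locally Lipschitz. Write $w=u/f$ and $\sigma=\nabla\log f$, so that

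$$\mathcal E(u)=E\big[|\nabla w|^2+2w\,\sigma^\tau\nabla w+w^2|\sigma|^2\big].$$

The function $U=(f^s-1)/s$ is concave. Hence $\int\nabla\chi^\tau\nabla U\ge0$ for every nonnegative Lipschitz $\chi$ with compact support in $\Omega$. Taking $\chi=w^2f^{1-s}$ and using $\nabla U=f^s\sigma$, we obtain

$$\mathcal N:=E\big[2w\,\sigma^\tau\nabla w+(1-s)w^2|\sigma|^2\big]\ge0.\tag{A.2}$$

Let $\beta(z)=(1+s)(1-z^s)/s$ on $(0,1]$. Then $\beta(1)=0$ and $-z\beta'(z)=(1+s)z^s$. Direct integration gives

$$\int_0^1\beta=1,\qquad\int_0^1\beta^2=-2\int_0^1z\beta\beta'=a,\qquad\int_0^1(z\beta')^2=\frac{a(1+s)}2.\tag{A.3}$$

For $t>0$, define $\chi_t=w\,\beta(t/f)$ on $K_t$ and $\chi_t=0$ elsewhere. This function is Lipschitz, so it lies in $H_0^1(K_t)$. Also $\int_0^\infty\chi_t\,dt=wf=u$. On $K_t$, with $z=t/f$,

$$\nabla\chi_t=\beta(z)\nabla w-z\beta'(z)\,w\sigma .$$

Integrating first in $t$, and using (A.3) and then (A.2), gives

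$$\int_0^\infty\!\!\int|\nabla\chi_t|^2dx\,dt=aE\Big[|\nabla w|^2+w\,\sigma^\tau\nabla w+\frac{1+s}2w^2|\sigma|^2\Big]=a\Big\{\mathcal E(u)-\frac{\mathcal N}2\Big\}\le a\,\mathcal E(u).$$

By Lemma A.3 and the Cauchy–Schwarz inequality,

$$\Big|\int u\Big|\le\int_0^\infty\Big(\int_{K_t}d_t^2\Big)^{1/2}\Big(\int|\nabla\chi_t|^2\Big)^{1/2}dt\le\{ED^2\cdot a\,\mathcal E(u)\}^{1/2}.$$

*Step 2.* For general $u$, we may assume that $\int u=1$ and $\mathcal E(u)<\infty$. Then $\nabla u=0$ almost everywhere off $\Omega$. On any open half-space that misses $\Omega$, the function $u$ is constant and integrable. Hence $u=0$ almost everywhere off $\Omega$.

Fix a smooth probability density $\zeta$ with compact support in $\Omega$. For $0<\theta<1$, put

$$u_\theta(x)=\int u\Big(\frac{x-(1-\theta)y}{\theta}\Big)\zeta(y)\,dy .$$

This function is smooth, tends to zero at infinity, and has integral $\theta^p$. By convexity of $\Omega$, it vanishes off $\Omega$.

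Let $\ell=\min_{\mathrm{supp}\,\zeta}f/\sup f>0$. For $z\in\Omega$ and $y\in\mathrm{supp}\,\zeta$, $s$-concavity gives

$$f\{\theta z+(1-\theta)y\}\ge c_\theta f(z),\qquad c_\theta=\{\theta+(1-\theta)\ell^s\}^{1/s}.$$

Jensen's inequality and a change of variables then give $\mathcal E(u_\theta)\le\theta^{p-2}\mathcal E(u)/c_\theta$.

Step 1 applies to $(u_\theta-\epsilon)_+$, whose energy is at most $\mathcal E(u_\theta)$. Letting $\epsilon\downarrow0$ gives $\theta^{2p}\le a\,ED^2\,\theta^{p-2}\mathcal E(u)/c_\theta$. Now let $\theta\uparrow1$, so that $c_\theta\to1$. $\square$

**Proof of Theorem 1.** (a) We may assume $J<\infty$. In Lemma A.1 take $\eta'(r)=(1-Jr)_+$, which gives (3.2). Then $\int u\ge1/(3J)$ and $\mathcal E(u)\le1/3$, and (3.1) gives the bound.

(b) Combine (3.1) with Lemmas A.2 and A.4.

(c) The uniform density on $(0,\epsilon)\times(0,1)^{p-1}$ is $s$-concave for every $s$ and has $J=2/\epsilon+2(p-1)$. By (ii), $\mathcal V\ge1/\mathrm{Var}(X_1)=12/\epsilon^2$. Letting $\epsilon\to0$ shows that the constant $3$ is sharp.

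For the other constant, write $x=(x_1,y)$ and $\ell=1-s(x_1+|y|)$. Let $f\propto\ell^{1/s}$ on $\{x_1>0,\ \ell>0\}$; for $s=0$ this means $f\propto e^{-x_1-|y|}$. This density is $s$-concave. Integrating out $y$ gives

$$P(X_1>r)=(1-\kappa br)_+^{1/\kappa},\qquad b=1+ps.$$

So $X_1$ has density $b$ at $0+$, and (A.1) gives $EX_1^2=2/\{b^2(1+\kappa)(1+2\kappa)\}$.

Take $u=x_1\ell f$, which vanishes on the boundary of the support. Inside the support $\partial_1(\ell f)=-(1+s)f$. Hence

$$\partial_1u=hf,\qquad h=\ell-(1+s)x_1,\qquad\partial_1h=-(1+2s),\qquad|\nabla_yu|=(1+s)x_1f .$$

Integration by parts in $x_1$ gives

$$\int u=\frac{1+s}2EX_1^2,\qquad Eh^2=\int h\,\partial_1u=(1+2s)\int u .$$

Let $f_\epsilon$ be the density of $(\epsilon X_1,X_2,\dots,X_p)$. Rescaling $u$ in (3.1) gives

$$\limsup_{\epsilon\to0}\epsilon^2\mathcal V(f_\epsilon)\le\frac{Eh^2}{(\int u)^2}=\frac{2(1+2s)}{(1+s)EX_1^2}=4b^2c_{p,s}.$$

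The variation of $f_\epsilon$ in the first coordinate alone, including its jump at $x_1=0$, is $2b/\epsilon$. Hence $J(f_\epsilon)\ge2b/\epsilon$, and $\limsup\mathcal V(f_\epsilon)/J(f_\epsilon)^2\le c_{p,s}$. $\square$

**Proof of Proposition 3.** Let $\lambda=\varphi/\Phi$. Then $v_0(X)=X-A$, where $A_i=\alpha\lambda(\alpha X_i)$ for $i\le q$ and $A_i=0$ otherwise. For $j=1,2,4$ and $\alpha\ge1$,

$$EA_1^j=2\alpha^{j-1}\int\varphi(z/\alpha)\lambda(z)^{j-1}\varphi(z)\,dz\asymp\alpha^{j-1}.$$

(a) We have $EX_i^2=1$ and $EX_1A_1=2\alpha\int x\varphi(x)\varphi(\alpha x)\,dx=0$. Thus $E|v_0|^2=p+qEA_1^2$.

(b) Clearly $(E|A|)^2\le\min\{(qEA_1)^2,\ qEA_1^2\}$. By Hölder's inequality,

$$(E|A|)^2\ge\frac{(E|A|^2)^3}{E|A|^4}\ge\frac{(qEA_1^2)^3}{qEA_1^4+(qEA_1^2)^2}\asymp\frac{q^2\alpha}{\alpha+q}.$$

Hence $(E|A|)^2\asymp q\min(\alpha,q)$. Also $\big|J-E|A|\big|\le\sqrt p$, and (ii) gives $\mathcal V\ge\sum_i1/\mathrm{Var}(X_i)\ge p$. The claim follows from Theorem 1.

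(c) Write $F=F_\alpha$, $f_1=F'$, $w=\min(1,F/\delta)$ and $\xi=(wf_1)'/f_1$. Since $F$ is log-concave, $f_1'/f_1\le f_1/F$. Also $f_1'/f_1\ge-x$. Therefore

$$-|x|\le\xi(x)\le\frac{f_1}{\max(F,\delta)}+\frac{f_1}{\delta}I(F<\delta).$$

As $F(X_1)$ is uniform and $f_1^2\le2/\pi$, we get $E\xi^2\le1+10/(\pi\delta)$ and $Ew^2\le Ew=1-\delta/2$. By independence, the risk is

$$\frac{qE\xi^2(Ew^2)^{q-1}+(p-q)(Ew^2)^q}{(Ew)^{2q}}\le\frac{p+3.2q/\delta}{(1-\delta/2)^{q+1}}\le\frac{p+3.2q/\delta}{1-q\delta}.$$

Finally, $1/(1-q\delta)=1+q/(q+\sqrt p)\le\min(2,\,1+q/\sqrt p)$, which gives the stated bound. $\square$

**Proof of Theorem 2.** Put $k=p-q$.

*Upper bound.* The skewing factor depends on at most $q$ linear forms, so an affine map takes $X$ to $(X',Z)$. Here $Z\sim N(0,I_k)$ is independent of $X'$, and $X'$ has an $SN_{q,q}$ density $e^{-V}$ with mean zero and covariance $I_q$. Since $X$ also has identity covariance, this map is a rigid motion and preserves $\mathcal V$.

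Let $J=E|\nabla V(X')|$. We first show that $J\le16q$. A bound of this order holds for all isotropic log-concave densities (Eskenazis, Giannopoulos and Tziotziou (2026)); we include a short argument for our case.

The function $V$ is smooth and convex, and integration by parts gives $E\nabla V(X')=0$ and $E[X'^\tau\nabla V(X')]=q$. Let $x_0$ minimize $V$, and put

$$A_1(y)=V(y)-V(x_0),\qquad A_2(x)=x^\tau\nabla V(x)-V(x)+V(0).$$

Both functions are nonnegative, and convexity gives $\{y^\tau\nabla V(x)\}_+\le A_1(y)+A_2(x)$. Since $A_1(y)\le(y-x_0)^\tau\nabla V(y)$, we have $EA_1(X')\le q$. By Jensen's inequality, $EA_2(X')\le q$.

A univariate log-concave density with unit variance is at most $1$ (Fradelizi (1999)). Hence $E(e^\tau X')_+=\frac12E|e^\tau X'|\ge|e|/8$ for every vector $e$. Taking $x$ and $y$ to be independent copies of $X'$ gives $J/8\le2q$.

Now apply Lemma A.1 to $X'$ with $\eta(r)=\min(r/\delta,1)$ and $\delta=2/(2J+\sqrt k)$. We obtain $u=we^{-V}$ with $0\le w\le1$, $\mathcal E(u)\le J/\delta$, and

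$$\bar w:=Ew(X')\ge1-\frac{J\delta}2=\frac{J+\sqrt k}{2J+\sqrt k}\ge\frac12 .$$

The product of $u$ and the density of $Z$ has energy $\mathcal E(u)+kEw^2$. By (3.1),

$$\mathcal V\le\frac k{\bar w}+\frac J{\delta\bar w^2}\le k+3J\sqrt k+4J^2\le p+48q\sqrt p+1024q^2 .$$

*Lower bound.* Draw a vector from $f_\alpha$ and divide its first $q$ coordinates by their standard deviation $\omega_\alpha$. Call the result $X$; it has identity covariance. Since $1\ge\omega_\alpha^2\downarrow1-2/\pi>1/3$, this changes all risks by a factor in $[1/3,1]$. By Proposition 3, the risk of $v_0$ is unbounded, and

$$\mathcal V_{p,q}\ge c_1q^2\tag{A.4}$$

for a universal $c_1>0$.

Next suppose that $k\ge1$. Put $\delta=k^{-1/2}$ and $N(x)=\#\{i\le q:0<x_i<\delta\}$. For $b>0$, define a vector field $\xi$ by

$$\xi_i(x)=b\{\min((x_i)_+,\delta)-\delta\}\quad(i\le q),\qquad\xi_i(x)=x_i\{1-bN(x)\}/k\quad(i>q).$$

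Each $\xi_i$ is Lipschitz in $x_i$, and $\sum_i\partial_i\xi_i=1$. If $v$ is a Stein vector with potential $u$, integration by parts gives $E[\xi^\tau v]=\int u=1$. Thus $\mathcal V\ge1/E|\xi(X)|^2$.

As $\alpha\to\infty$, $X_1$ converges in total variation to a half-normal variable with unit variance, whose density exceeds $1/3$ on $(0,1)$. So $N(X)$ converges to a binomial variable with mean $\bar N\ge q\delta/3$, and

$$\limsup_{\alpha\to\infty}kE|\xi|^2\le b^2\bar N+1-2b\bar N+b^2(\bar N+\bar N^2).$$

For $b=1/(2+\bar N)$, the right side equals $2/(2+\bar N)$. Hence $\mathcal V_{p,q}\ge k+k\bar N/2$, and

$$\mathcal V_{p,q}-p\ge q\sqrt{p-q}/6-q.\tag{A.5}$$

If $q^2\ge2p/c_1$, then (A.4) gives $\mathcal V_{p,q}-p\ge c_1q^2/2$, which has the required order. If $q^2<2p/c_1$ and $p$ exceeds a universal constant, then (A.5) gives $\mathcal V_{p,q}-p\ge q\sqrt p/12$, which also has the required order. For the finitely many remaining pairs $(p,q)$, Proposition 2(b) gives $\mathcal V_{p,q}>p$, because $X-EX$ is not spherical. $\square$

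**Proof of Corollary 1.** Let $u_j$ be the optimal potential for $f_j$. With $a_j$ as in (3.3), the function $u=\sum_ja_ju_j$ has integral one. By the Cauchy–Schwarz inequality,

$$\frac{|\nabla u|^2}{f}\le\sum_j\frac{a_j^2|\nabla u_j|^2}{\pi_jf_j}.$$

Integrating gives $\mathcal E(u)\le\{\sum_j\pi_j/\mathcal V(f_j)\}^{-1}$. For the second statement, standardizing $f_j$ gives $\mathcal V(f_j)\le\mathcal V_{p,q}/\lambda_{\min}(\Gamma_j)$. $\square$
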